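# Stable Rank and the Optimal Stress of Normalized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffRed (Shukla, Gupta and Dutta, 2024) combines $k_1$ principal components with $k_2$ Gaussian directions and has *Stress* $O(\sqrt{(1-p_{k_1})/k_2})$, where $p_k$ is the fraction of variance in the first $k$ components. We determine how far this can be improved on centered data of unit norm. For every spectrum and every target dimension $d$, the least Stress that can be guaranteed is, up to absolute constants,
$$\sqrt{1-p_d}\;\cdot\min_{k_1+k_2=d}\sqrt{\frac{1-p_{k_1}+1/\rho(A)}{k_2}},$$
where $\rho(A)$ is the stable rank. The lower bound holds against all embeddings, linear or not. The upper bound is attained by a nonlinear variant of DiffRed that has zero *M1* distortion. Nonlinearity is necessary: every spectrum has a dataset on which all linear maps have Stress $\Omega(\sqrt{(1-p_d)/d})$, which can exceed the optimum by a factor of order $\sqrt d$. We also prove a lower bound for every individual dataset. It shows that our algorithm approximates the optimal Stress within a constant factor when the stable rank is high and the spectrum decays regularly.

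## 1 Introduction

High dimensional data such as documents, images and gene expression profiles are often centered and scaled to unit length before their dimension is reduced. We call such data *normalized*. The spectrum of the data is usually known at this stage, so it is natural to ask how much distortion it forces in a given target dimension $d$.

We use the two metrics of Shukla, Gupta and Dutta [9]. *M1* is the relative change in the total energy of the data. *Stress* [6] is the normalized root mean square error of the pairwise distances. Their algorithm, DiffRed, keeps $k_1$ principal components and applies a Gaussian map with $k_2=d-k_1$ outputs to the residual. They prove that its Stress is $O(\sqrt{(1-p_{k_1})/k_2})$ with probability at least $1/2$, and they evaluate it on centered, unit-scaled data.

The theme of [9] is that a high stable rank makes dimensionality reduction easier. This is proved there for M1. For Stress it is an empirical observation, and the stable rank is absent from the bound. In fact the expected squared Stress of a Gaussian map is the same on every dataset, because every distance is multiplied by a factor with the same distribution.

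We show that the stable rank does govern the Stress of normalized data, but that a nonlinear map is needed to benefit from it. If the residual of each point is restored to its original length, the error on a pair of distant points drops to second order in the residuals. Only close pairs keep a first-order error. On the unit sphere, at most a $4/\rho(A)$ fraction of the data lies within distance $1$ of any point. Our main result is that the resulting bound is optimal for every spectrum, with no loss in the target dimension.

Our contributions are the following.

- We determine the worst-case optimal Stress of normalized data for every spectrum and every $d$ (Theorems 2 and 4). When $1-p_{\lfloor d/2\rfloor}=O(1-p_d)$, it is
$$\Theta\left(\frac{1-p_d}{\sqrt d}+\sqrt{\frac{1-p_d}{d\,\rho(A)}}\right).$$
- We give a lower bound that holds for every normalized dataset, and show that it too is attained for every spectrum when $d\ge 8$ (Theorem 5). So both ends of the range allowed by a spectrum are known.
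- We show that linear maps cannot exploit the stable rank in the worst case (Theorem 6). Among linear maps, the guarantee of DiffRed is optimal up to constants and a doubling of the dimension.

## 2 Related Work

Bartal, Fandina and Neiman [3] proved that Gaussian maps have Stress $O(1/\sqrt d)$ and that this order is optimal in the worst case. Bartal, Fandina and Larsen [2] extended the lower bound to the first moment and to average distortion. These lower bounds choose the hard dataset freely. They do not say what is possible for a prescribed spectrum.

The concatenation of principal components with a random projection of the residual appears in ADAGIO, by Błasiok and Tsourakakis [4], who analyze its maximum distortion. The Stress bound of DiffRed [9] is the best published spectrum-dependent guarantee that we know of.

Using stored norms to improve distance estimates is a known idea. Li, Hastie and Church [8] use it for random projections, and Wan, Maung and Schweitzer [12] for PCA. Both give estimators rather than embeddings, and neither relates Stress to the stable rank.

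For the error in *squared* distances, Tsang and Pereira [11] and Sonthalia et al. [10] give eigenvalue bounds. Theorem 5(a) transfers Proposition 1 of [10] to Stress. To do so we confine the image to a ball around a typical point, a device also used in [2]. Such eigenvalue bounds can be far below the worst case, so Theorem 4 needs a different argument. Theorem 6 uses the Welch bound [13], with basis vectors fixing the column norms as in Larsen and Nelson [7].

Approximation algorithms for the related Kamada–Kawai objective on general metrics are studied in [1, 5].

## 3 Problem Formulation

**Definition 1 (Normalized Data Matrix).** A matrix $A\in\mathbb R^{n\times D}$ is *normalized* if its rows have norm $1$ and sum to zero. Rows may repeat. We write $x,x'$ for independent uniformly random rows, and $\Sigma=\mathbb E\,xx^\top$.

**Definition 2 (Spectrum and Stable Rank).** A *spectrum* is a sequence $\lambda_1\ge\dots\ge\lambda_r>0$ with sum $1$, extended by zeros. The spectrum of $A$ consists of the nonzero eigenvalues of $\Sigma$. The stable rank is $\rho=\|A\|_F^2/\|A\|^2=1/\lambda_1$. We write
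$$p_k=\sum_{i\le k}\lambda_i,\qquad \tau_k=1-p_k .$$
Throughout, $1\le d<r$, since otherwise PCA is an isometry.

**Definition 3 (M1 and Stress).** An *embedding* $f$ assigns a point of $\mathbb R^d$ to each row. Equal rows may receive different points. Put
$$\delta(x,x')=\|f(x)-f(x')\|-\|x-x'\|.$$
Since $\mathbb E\|x\|^2=1$ and $\mathbb E\|x-x'\|^2=2$, the metrics of [9] are
$$\Lambda_{M1}=\big|1-\mathbb E\|f(x)\|^2\big|,\qquad \Lambda_S^2=\tfrac12\,\mathbb E\,\delta(x,x')^2 .$$
We write $\mathrm{OPT}_d(A)$ for the infimum of $\Lambda_S$ over all embeddings.

**Definition 4 ($\theta_d$).**
$$\theta_d=\min_{0\le k<d}\frac{\tau_k+1/\rho}{d-k}.$$
The expression in the abstract is $\sqrt{\tau_d\theta_d}$.

## 4 *NormRed* Algorithm and Its Analysis

> **Algorithm 1: NormRed**
>
> **Input:** $A$, $k_1\ge0$, $k_2\ge1$, with $d=k_1+k_2$.
>
> 1. Compute the SVD of $A$. In the principal basis write each row as $x=(u,z,y)$, with $u\in\mathbb R^{k_1}$, $z\in\mathbb R^{k_2}$, $y\in\mathbb R^{r-d}$. Its residual is $w=(z,y)$.
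> 2. Sample $G\in\mathbb R^{k_2\times(r-d)}$ with independent $\mathcal N(0,1/k_2)$ entries. Put $Lw=z+Gy$.
> 3. Put $g(w)=\|w\|\,Lw/\|Lw\|$, with $g(0)=0$.
> 4. **Return** $f(x)=(u,g(w))$ for each row.

Almost surely $Lw\neq0$ for every nonzero residual. Step 3 is the only nonlinear step, and it is what brings in the stable rank. Letting $Gy$ share coordinates with $z$ serves only to make the first factor of the bound $\tau_d$ rather than $\tau_{k_1}$.

Lemma 1 bounds the error of $g$ on one pair, and Theorem 2 derives the Stress bound. Theorem 4 is the matching lower bound. Theorems 5 and 6 treat individual datasets and linear maps. We have not optimized any constant.

**Lemma 1.** For $w=(z,y)$ and $w'=(z',y')$, let $e(w,w')=\|g(w)-g(w')\|-\|w-w'\|$. Then
$$\mathbb E_G\,e(w,w')^2\le \frac{16}{k_2}\big(\|y\|^2+\|y'\|^2\big).$$

**Proof.** The vector $Lw$ is Gaussian with mean $z$ and covariance $(\|y\|^2/k_2)I$. So $\mathbb E\|Lw\|^2=\|w\|^2$, and $\mu=\mathbb E\|Lw\|\le\|w\|$. The norm is $1$-Lipschitz, so the Gaussian Poincaré inequality gives $\|w\|^2-\mu^2\le\|y\|^2/k_2$. Therefore
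$$\mathbb E(\|Lw\|-\|w\|)^2=2\|w\|(\|w\|-\mu)\le2(\|w\|^2-\mu^2)\le 2\|y\|^2/k_2 .$$
Since $\|g(w)-Lw\|=\big|\|Lw\|-\|w\|\big|$, the triangle inequality bounds $|e(w,w')|$ by the sum of $\big|\|Lv\|-\|v\|\big|$ over $v=w,\ w',\ w-w'$. Hence
$$(\mathbb E\,e^2)^{1/2}\le\sqrt{2/k_2}\,\big(\|y\|+\|y'\|+\|y-y'\|\big)\le\sqrt{8/k_2}\,\big(\|y\|+\|y'\|\big),$$
and the claim follows by squaring. ∎

**Theorem 2 (Stress Bound).** On every normalized $A$, NormRed has $\Lambda_{M1}=0$ and
$$\mathbb E_G\,\Lambda_S^2\le 256\,\tau_d\,\frac{\tau_{k_1}+1/\rho}{k_2}.$$
With the best choice of $k_1$, this is $256\,\tau_d\theta_d$.

**Proof.** Every row keeps its norm, so $\Lambda_{M1}=0$. Fix two rows $x,x'$.

*Close pairs: $\langle x,x'\rangle>1/2$.* As in [9], $|\delta(x,x')|\le|e(w,w')|$, because $b\mapsto\sqrt{\|u-u'\|^2+b^2}$ is $1$-Lipschitz. Since $1<4\langle x,x'\rangle^2$, Lemma 1 gives
$$\mathbb E_G\,\delta^2\le\frac{64}{k_2}\langle x,x'\rangle^2\big(\|y\|^2+\|y'\|^2\big).\tag{1}$$

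*Distant pairs: $\langle x,x'\rangle\le1/2$.* Here $\|x-x'\|\ge1$, so $|\delta|\le|h|$, where
$$h=\|f(x)-f(x')\|^2-\|x-x'\|^2=2\langle w,w'\rangle-2\langle g(w),g(w')\rangle .$$
If $w$ or $w'$ is zero, then $h=0$. Otherwise let $\hat w=w/\|w\|$ and $\hat w'=w'/\|w'\|$. The map $g$ is positively homogeneous and preserves norms, so
$$|h|=\|w\|\|w'\|\cdot\big|\|g(\hat w)-g(\hat w')\|^2-\|\hat w-\hat w'\|^2\big|\le4\|w\|\|w'\|\,|e(\hat w,\hat w')|.$$
Applying Lemma 1 to $\hat w,\hat w'$ gives
$$\mathbb E_G\,\delta^2\le\frac{256}{k_2}\big(\|y\|^2\|w'\|^2+\|y'\|^2\|w\|^2\big).\tag{2}$$

For every pair, $\mathbb E_G\delta^2$ is at most the sum of the right sides of (1) and (2). We have $\mathbb E\|y\|^2=\tau_d$ and $\mathbb E\|w\|^2=\tau_{k_1}$. For fixed $x$, we have $\mathbb E_{x'}\langle x,x'\rangle^2=x^\top\Sigma x\le1/\rho$. Averaging over the rows gives
$$2\,\mathbb E_G\Lambda_S^2\le\big(128\,\tau_d/\rho+512\,\tau_d\tau_{k_1}\big)/k_2.\qquad∎$$

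Markov's inequality gives the following.

**Corollary 3 (Stress Bound, Monte Carlo Version).** Run NormRed $\eta$ times with the best $k_1$ and keep the output of least Stress. With probability at least $1-2^{-\eta}$, it satisfies $\Lambda_S^2\le512\,\tau_d\theta_d$.

The next theorem is our main result.

**Theorem 4 (Lower Bound for Every Spectrum).** For every spectrum $\lambda$ and every $1\le d<r$, there is a normalized $A$ with spectrum exactly $\lambda$ and at most $28r^2$ rows such that every embedding into $\mathbb R^d$ has
$$\Lambda_S^2\ge10^{-10}\,\tau_d\theta_d .$$
Consequently, the supremum of $\mathrm{OPT}_d(A)$ over normalized $A$ with spectrum $\lambda$ is $\Theta(\sqrt{\tau_d\theta_d})$.

**Theorem 5 (Lower Bound for Every Dataset).** Let $\phi_d=\dfrac{\tau_d^2}{d+1}+\sum_{i>d}\lambda_i^2$.

(a) Every normalized $A$ has $\mathrm{OPT}_d(A)^2\ge\phi_d/168$.

(b) For every spectrum and every $8\le d<r$, some normalized $A$ with that spectrum has $\mathrm{OPT}_d(A)^2=O(\phi_d)$.

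**Theorem 6 (Linear Maps).** For every spectrum and every $1\le d<r$, there is a normalized $A$ with that spectrum on which every linear map into $\mathbb R^d$ has $\Lambda_S^2\ge10^{-6}\,\tau_d/d$.

Theorems 4–6 are proved in the supplementary material. Theorem 6 allows the map to depend on the data. So it covers PCA, random maps, and DiffRed with any split and any number of Monte Carlo iterations.

**Corollary 7 (Regular Spectra).** Suppose $\tau_{\lfloor d/2\rfloor}\le K\tau_d$. With constants depending only on $K$, the worst-case optimal Stress for this spectrum is
$$\Theta\Big(\tau_d/\sqrt d+\sqrt{\tau_d/(d\rho)}\Big).$$
If also $\rho\,\tau_d\ge1/K$, then *every* normalized $A$ with this spectrum has $\mathrm{OPT}_d(A)=\Theta(\tau_d/\sqrt d)$, and the expected Stress of NormRed is $O(\mathrm{OPT}_d(A))$.

**Proof.** We always have $\theta_d\ge(\tau_d+1/\rho)/d$. Taking $k=\lfloor d/2\rfloor$ gives $\theta_d\le2K(\tau_d+1/\rho)/d$. Now apply Theorems 2, 4 and 5(a). ∎

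**Complexity Analysis.** One run takes time $O(nD\min\{n,D\})$, dominated by the SVD as in DiffRed. The best $k_1$ is read from the spectrum. Comparing $\eta$ runs by Stress takes a further $O(n^2D+\eta n^2d)$.

## 5 Examples and Discussion

The table evaluates the bounds, up to constants, on three families. Here $1\le s\le d/2$, $0<\varepsilon\le1/2$ and $r\ge3d$. In the last family, $s$ equal eigenvalues carry variance $1-\varepsilon$, and the other $r-s$ are equal. In all three, DiffRed's upper bound matches the lower bound of Theorem 6.

| Spectrum | Linear maps, worst dataset | All maps, worst dataset | All maps, best dataset ($d\ge8$) |
|---|---|---|---|
| $\lambda_i=1/r$ | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $\lambda_i\propto\max(i,s)^{-2}$ | $\sqrt s/d$ | $s/d^{3/2}+1/d$ | $s/d^{3/2}$ |
| Signal plus noise | $\sqrt{\varepsilon/d}$ | $\varepsilon/\sqrt d+\sqrt{\varepsilon/(sd)}$ | $\varepsilon/\sqrt d$ |

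**Observation 1.** The gain from nonlinearity is unbounded. In the last family take $s=\lfloor d/2\rfloor$ and $\varepsilon=1/d$. On the dataset of Theorem 6, every linear map has Stress $\Omega(1/d)$, while NormRed has expected Stress $O(d^{-3/2})$.

**Observation 2.** A high stable rank helps only when some target dimensions are lightly used. If $\lambda_1=\dots=\lambda_d=(1-\varepsilon)/d$, then $\rho\ge d$ but $\theta_d=\Theta(1/d)$. The worst-case Stress is then $\Theta(\sqrt{\varepsilon/d})$. So the regularity assumption of Corollary 7 cannot be dropped.

**Observation 3.** The upper bound tolerates imperfect normalization. If the unit rows have mean $\bar x\ne0$, only the denominator of Stress changes, and Theorem 2 holds with an extra factor $1/(1-\|\bar x\|^2)$. If the rows are centered and their norms agree within a constant factor, split the pairs at cosine $1/2$. The same proof then gives Theorem 2 with a larger constant.

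## 6 Conclusion

For normalized data with a given spectrum, the optimal Stress lies between $\sqrt{\phi_d}$ and $\sqrt{\tau_d\theta_d}$, up to constants. The upper end is always attained, and so is the lower end when $d\ge8$. This confirms the view of [9] that stable rank matters for Stress, with two qualifications. The relevant stable rank is that of the whole matrix rather than the residual, and no linear map can be guaranteed to benefit from it. Our results are theoretical. The sharp constants and the behavior of NormRed on real data remain to be studied.

## References

1. A. Bakshi, V. Cohen-Addad, S. B. Hopkins, R. Jayaram, S. Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali-Adams. arXiv:2311.17840.
2. Y. Bartal, O. N. Fandina, K. G. Larsen. Optimality of the Johnson-Lindenstrauss dimensionality reduction for practical measures. SoCG 2022. arXiv:2107.06626.
3. Y. Bartal, N. Fandina, O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. NeurIPS 2019.
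4. J. Błasiok, C. E. Tsourakakis. ADAGIO: fast data-aware near-isometric linear embeddings. arXiv:1609.05388.
5. E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, J. Urschel. Multidimensional scaling: approximation and complexity. ICML 2021. arXiv:2109.11505.
6. J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. Psychometrika 29, 1964.
7. K. G. Larsen, J. Nelson. The Johnson-Lindenstrauss lemma is optimal for linear dimensionality reduction. ICALP 2016.
8. P. Li, T. Hastie, K. Church. Improving random projections using marginal information. COLT 2006.
9. P. Shukla, G. R. Gupta, K. Dutta. DiffRed: dimensionality reduction guided by stable rank. AISTATS 2024, PMLR 238:3430–3438.
10. R. Sonthalia, G. Van Buskirk, B. Raichel, A. C. Gilbert. How can classical multidimensional scaling go wrong? NeurIPS 2021. arXiv:2110.11430.
11. J. Tsang, R. Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703.
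12. G. Wan, C. Maung, H. Schweitzer. Improving the accuracy of principal component analysis by the maximum entropy method. arXiv:1907.11094.
13. L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory 20, 1974.

# Supplementary Material

Fix a spectrum $\lambda$ and put $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Let $e_1,\dots,e_r$ be the standard basis.

## 7 Proof of Theorem 4

We need two lemmas. The first completes a few clusters to a dataset with spectrum exactly $\lambda$. The second turns small Stress into constraints on covariance matrices.

Let $N\le2r$ be the least power of two larger than $r$. Restrict the Sylvester–Hadamard matrix of order $N$ to $r$ nonconstant columns, and let $\Omega$ be the list of its $N$ rows. A uniform $\epsilon\in\Omega$ is a sign vector with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^\top=I_r$.

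**Lemma 8 (Completion).** Let $X_1,X_2,\dots$ be finitely many lists, each of $N$ unit vectors in $\mathbb R^r$, with diagonal second moment matrices $S_i$. Let weights $w_i>0$ satisfy $\sum_iw_iS_i\preceq3\Sigma$, and let $\ell\ge1/\min_iw_i$ be an integer. Then there is a normalized $A$ with spectrum $\lambda$ and $14\ell N$ rows, symmetric under $x\mapsto-x$, with the following property. It contains disjoint sets of rows, the $i$-th consisting of whole copies of $X_i$ and forming at least a $w_i/14$ fraction of all rows.

**Proof.** Take $\ell_i=\lceil\ell w_i\rceil\le2\ell w_i$ copies of $X_i$. The matrix $R=7\ell\Sigma-\sum_i\ell_iS_i$ is diagonal and satisfies $R\succeq\ell\Sigma$. Its trace $\ell_0=7\ell-\sum_i\ell_i$ is a positive integer. Add $\ell_0$ copies of the list of unit vectors $\sum_j\epsilon_j\sqrt{R_{jj}/\ell_0}\,e_j$, $\epsilon\in\Omega$. This gives $7\ell N$ rows with second moment $\Sigma$. Finally, add the negative of every row. ∎

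For positive semidefinite matrices $S,C$ with decreasing eigenvalues $(a_i),(\mu_i)$, padded with zeros, define
$$\Psi(S,C)=\sum_i(a_i-\mu_i)^2+\Big(\sum_i(a_i-\mu_i)\Big)^2 .$$

Fix an embedding $f$. A *cluster* is a nonempty set of rows. For clusters $X,Y$, let $\mathcal E_{XY}$ be the mean of $\delta^2$ over $X\times Y$, and let $\Sigma_X$ be the covariance of $X$ about its own mean.

Choose a uniformly random *base row* $x_0\in X$. For $x\in X$, let $\bar f(x)$ be the vector $f(x)-f(x_0)$, shortened to length $\operatorname{diam}X$ if it is longer. Let $C_X\in\mathbb R^{d\times d}$ be the covariance of $\bar f$ on $X$. It depends on $x_0$.

**Lemma 9 (Clipping).** With expectations over the base rows:

(a) $\mathbb E\,\Psi(\Sigma_X,C_X)\le21\,(\operatorname{diam}X)^2\,\mathcal E_{XX}$.

(b) Let $X,Y$ be disjoint clusters with independent base rows. If every difference of rows of $X$ is orthogonal to every difference of rows of $Y$, then
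$$\mathbb E\operatorname{tr}(C_XC_Y)\le100\,\operatorname{diam}(X\cup Y)^2\,\mathcal E_{XY}.$$

**Proof.** (a) Let $\Delta=\operatorname{diam}X$ and $h(x,x')=\|\bar f(x)-\bar f(x')\|^2-\|x-x'\|^2$. Shortening moves $f(x)-f(x_0)$ by at most $|\delta(x,x_0)|$. The two distances in $h$ have sum at most $3\Delta$. So
$$|h(x,x')|\le3\Delta\big(|\delta(x,x')|+|\delta(x,x_0)|+|\delta(x',x_0)|\big),$$
and the mean of $h^2$ over $x,x',x_0\in X$ is at most $81\Delta^2\mathcal E_{XX}$.

Now fix $x_0$. We use the decomposition of [10, 11]. View $h$ as a $\nu\times\nu$ matrix, where $\nu=|X|$, and let $J=I-\mathbf 1\mathbf 1^\top/\nu$. Then
$$\|h\|_F^2\ge\|JhJ\|_F^2+\|(I-J)h(I-J)\|_F^2 .$$
We have $JhJ=2(\Gamma-\bar\Gamma)$, where $\Gamma,\bar\Gamma$ are the centered Gram matrices of $X$ and $\bar f(X)$. Their eigenvalues are $\nu a_i$ and $\nu\mu_i$, where $a_i,\mu_i$ are those of $\Sigma_X,C_X$. By the Hoffman–Wielandt inequality, $\|\Gamma-\bar\Gamma\|_F^2\ge\nu^2\sum_i(a_i-\mu_i)^2$.

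Every entry of $(I-J)h(I-J)$ equals the mean of $h$, which is $2\sum_i(\mu_i-a_i)$. Thus $\|h\|_F^2/\nu^2\ge4\Psi(\Sigma_X,C_X)$. Averaging over $x_0$ proves (a), since $81/4\le21$.

(b) Let $\Delta=\operatorname{diam}(X\cup Y)$. Take $a\in X$ and $b\in Y$, and let $a_0,b_0$ be the base rows. Let $s$ be the largest value of $|\delta|$ on the four pairs in $\{a,a_0\}\times\{b,b_0\}$. Apply the identity
$$2\langle a-a_0,b-b_0\rangle=\|a-b_0\|^2+\|a_0-b\|^2-\|a-b\|^2-\|a_0-b_0\|^2$$
to the rows, where it gives zero, and to their images. Each squared distance changes by at most $s(2\Delta+s)$. Shortening vectors cannot increase the absolute value of their inner product, so
$$|\langle\bar f(a),\bar f(b)\rangle|\le\min\{2s(2\Delta+s),\,\Delta^2\}\le5\Delta s .$$
For the last step, use the first term if $s\le\Delta/4$ and the second otherwise.

For uniform $a,b,a_0,b_0$ we have $\mathbb Es^2\le4\mathcal E_{XY}$. A covariance is dominated by the second moment, so $\operatorname{tr}(C_XC_Y)\le\mathbb E_{a,b}\langle\bar f(a),\bar f(b)\rangle^2$. This proves (b). ∎

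**Proof of Theorem 4.** Write
$$\tau=\tau_d,\qquad\theta=\theta_d,\qquad t=\lambda_{d+1},\qquad W=\tau+\lambda_1 .$$
Let $k$ be the number of indices $i\le d$ with $\lambda_i\ge\theta/3$, and let $m=d-k$. Then
$$t\le\theta\le\tau+2\lambda_1\le2W,\qquad m\theta\le\tfrac32W.\tag{3}$$
Indeed, $\tau_j\ge(d-j)t$ for all $j<d$, which gives $\theta\ge t$. The index $d-1$ in Definition 4 gives $\theta\le\tau+\lambda_d+\lambda_1$. If $m\ge1$, the index $k$ gives $m\theta\le\tau_k+\lambda_1\le W+m\theta/3$.

Suppose first that $k=0$. Then $3\lambda_1<\theta\le\tau+2\lambda_1$, so $\lambda_1<\tau$, and (3) gives $d\theta\le3\tau$. Take the rows $\sum_i\epsilon_i\sqrt{\lambda_i}e_i$, $\epsilon\in\Omega$. Theorem 5(a), whose proof uses only Lemma 9, gives $\Lambda_S^2\ge\tau^2/(336d)\ge\tau\theta/1008$. From now on $k\ge1$.

*Step 1: the dataset.* As $\epsilon$ ranges over $\Omega$, define three lists of unit vectors and their weights:
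$$\begin{aligned}
F:&\quad w_F^{-1/2}\sum_{i\le k}\epsilon_i\sqrt{\lambda_i}\,e_i, & w_F&=p_k,\\
P:&\quad w_P^{-1/2}\Big(\sqrt{\lambda_1}\,e_1+\sqrt t\sum_{k<i\le d}\epsilon_ie_i\Big), & w_P&=\lambda_1+mt,\\
T:&\quad w_T^{-1/2}\Big(\sqrt{\lambda_1}\,e_1+\sum_{i>d}\epsilon_i\sqrt{\lambda_i}\,e_i\Big), & w_T&=W.
\end{aligned}$$
The image of $F$ will have to occupy about $k$ dimensions and that of $P$ about $m$ others, leaving too little room for the tail cluster $T$. We place $P$ and $T$ around $e_1$ so that they form many close pairs. The stable rank limits how much mass can be placed there.

Each weighted second moment is diagonal and at most $\Sigma$. Each weight is at least $\lambda_1\ge1/r$. So Lemma 8 with $\ell=r$ gives a normalized $A$ with at most $28r^2$ rows. We keep the names $F,P,T$ for its three clusters. For any embedding $f$ and any $X,Y\in\{F,P,T\}$,
$$w_Xw_Y\,\mathcal E_{XY}\le14^2\cdot2\Lambda_S^2=392\,\Lambda_S^2.\tag{4}$$

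Differences within the three clusters lie in mutually orthogonal coordinate subspaces. The nonzero eigenvalues of $w_X\Sigma_X$ are:

- $\lambda_1,\dots,\lambda_k$ for $X=F$;
- $t$, with multiplicity $m$, for $X=P$;
- $\lambda_{d+1},\dots,\lambda_r$ for $X=T$.

All diameters are at most $2$, and $(\operatorname{diam}T)^2\le4\tau/W$. Call $P$ *active* if $mt>\tau/2$. In that case $w_P\ge W/2$, and every $x\in P\cup T$, with first coordinate $x_1\in[0,1]$, satisfies
$$\|x-e_1\|^2=2(1-x_1)\le2(1-x_1^2)\le4mt/W\le6t/\theta .$$
So $\operatorname{diam}(P\cup T)^2\le24t/\theta$ when $P$ is active.

*Step 2: covariance constraints.* Put $M_X=w_XC_X$, $\Psi_X=\Psi(w_X\Sigma_X,M_X)$ and $B=6\cdot10^6\Lambda_S^2$. We claim that the base rows can be chosen so that
$$\Psi_F\le B,\qquad\operatorname{tr}(M_FM_P)\le B,\qquad\operatorname{tr}(M_FM_T)\le B,\qquad\frac W\tau\Psi_T\le B,\tag{5}$$
and, if $P$ is active,
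$$\frac\theta t\Psi_P\le B,\qquad\frac\theta t\operatorname{tr}(M_PM_T)\le B.\tag{6}$$
Note that $\Psi_X=w_X^2\Psi(\Sigma_X,C_X)$. By Lemma 9, (4) and the diameter bounds, each left side has expectation at most $100\cdot24\cdot392\,\Lambda_S^2\le10^6\Lambda_S^2$. They are nonnegative and there are at most six of them. So some choice of base rows makes their sum at most $B$.

*Step 3: few directions are free.* Let $\Pi_F$ project onto the eigenvectors of $M_F$ with eigenvalue at least $\theta/6$. If the $i$-th eigenvalue of $M_F$ is below $\theta/6$ for some $i\le k$, it contributes at least $\theta^2/36$ to $\Psi_F$. Also $\Pi_F\preceq(6/\theta)M_F$. Hence
$$\operatorname{tr}\Pi_F\ge k-\frac{36B}{\theta^2},\qquad\operatorname{tr}(\Pi_FM_T)\le\frac{6B}\theta .$$

If $P$ is active, let $\Pi_P$ project onto the eigenvectors of $M_P$ with eigenvalue at least $t/2$. The same reasoning, with (5) and (6), gives
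$$\operatorname{tr}\Pi_P\ge m-\frac{4B}{t\theta},\qquad\operatorname{tr}(\Pi_PM_T)\le\frac{2B}\theta,\qquad\operatorname{tr}(\Pi_F\Pi_P)\le\frac{12B}{t\theta}.$$
If $P$ is not active, put $\Pi_P=0$.

Let $H=\Pi_F+\Pi_P$. Let $Q$ project onto the eigenvectors of $H$ with eigenvalue below $1/2$, and let $q$ be its rank. Since $I-Q\preceq2H$ and $H\succeq\Pi_F$,
$$\operatorname{tr}\big((I-Q)M_T\big)\le\frac{16B}\theta,\qquad q\le d-\operatorname{tr}\Pi_F\le m+\frac{36B}{\theta^2}.\tag{7}$$
We also claim that
$$qt\le\frac\tau2+\frac{256B}\theta.\tag{8}$$
If $P$ is not active, this follows from (7), $mt\le\tau/2$ and $t\le\theta$. If $P$ is active, it follows from
$$\frac q4\le\|I-H\|_F^2=d-\operatorname{tr}\Pi_F-\operatorname{tr}\Pi_P+2\operatorname{tr}(\Pi_F\Pi_P)\le\frac{(36+4+24)B}{t\theta}.$$

*Step 4: the tail does not fit.* Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $M_T$. Since $Q$ has rank $q$, we have $\operatorname{tr}(QM_T)\le\sum_{j\le q}\beta_j$. Using (7) and $\lambda_{d+j}\le t$,
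$$\tau\le(\tau-\operatorname{tr}M_T)+\sum_{j\le q}(\beta_j-\lambda_{d+j})+qt+\frac{16B}\theta .$$
The squares of the first $q+1$ summands add up to at most $\Psi_T$. So Cauchy–Schwarz, (5) and (8) give
$$\frac\tau2\le\sqrt{\frac{(q+1)B\tau}W}+\frac{272B}\theta .$$
Write $B=\gamma\tau\theta$. By (3), (7) and $\tau\le W$, we have $q+1\le(\tfrac72+36\gamma)W/\theta$. Therefore
$$\tfrac12\le\sqrt{\gamma(\tfrac72+36\gamma)}+272\gamma .$$
For $\gamma\le10^{-3}$ the right side is below $0.34$. Hence $\gamma>10^{-3}$, and $\Lambda_S^2\ge\tau\theta/(6\cdot10^9)$. ∎

## 8 Other proofs

**Proof of Theorem 5(a).** Apply Lemma 9(a) to the cluster of all rows. Its diameter is at most $2$, and $\mathcal E_{XX}=2\Lambda_S^2$. So some positive semidefinite $d\times d$ matrix $C$, with eigenvalues $\mu_i$, satisfies
$$168\Lambda_S^2\ge\Psi(\Sigma,C)=\sum_{i>d}\lambda_i^2+\sum_{i\le d}(\mu_i-\lambda_i)^2+\Big(\tau_d-\sum_{i\le d}(\mu_i-\lambda_i)\Big)^2 .$$
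The last $d+1$ squared numbers sum to $\tau_d$, so their squares sum to at least $\tau_d^2/(d+1)$. ∎

**Proof of Theorem 5(b).** Let $k=\lfloor d/2\rfloor\ge4$, $m=d-k\le2k$ and $\tau=\tau_d$. Choose $\kappa\in[\lambda_k/2,\lambda_k)$ so that $\alpha=k\kappa+\tau_k$ is rational. Then $\alpha<1$ and $\alpha\le5k\kappa+\tau$.

Let $v$ be uniform on the unit sphere of $\mathbb R^k$, and let $\epsilon_i$ be independent uniform signs. Define a random unit vector by
$$x=\begin{cases}\alpha^{-1/2}\big(\sqrt{k\kappa}\,v,\ (\epsilon_i\sqrt{\lambda_i})_{i>k}\big)&\text{with probability }\alpha,\\[2pt](1-\alpha)^{-1/2}\big((\epsilon_i\sqrt{\lambda_i-\kappa})_{i\le k},\ 0\big)&\text{otherwise.}\end{cases}$$
It has mean zero and covariance $\Sigma$. Let $f$ keep the first $k$ coordinates, multiply coordinate $i$ by $\sqrt{1+\tau/(m\lambda_i)}$ for $k<i\le d$, and drop the rest. This preserves the norm of every point, and every inner product that involves a point of the second type. So only pairs of the first type have an error.

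For such a pair, the squared distance changes by
$$h=\frac2\alpha\Big(\sum_{i>d}\lambda_i\epsilon_i\epsilon_i'-\frac\tau m\sum_{k<i\le d}\epsilon_i\epsilon_i'\Big).$$
With expectations over pairs of the first type, $\alpha^2\,\mathbb Eh^2=4\sum_{i>d}\lambda_i^2+4\tau^2/m=O(\phi_d)$. We must bound $2\Lambda_S^2=\alpha^2\,\mathbb E\delta^2$.

- If $\tau\le k\kappa$, then $\alpha\le6k\kappa$, so $\delta^2\le h^2/\|x-x'\|^2\le6h^2/\|v-v'\|^2$. The variable $h$ is independent of $v,v'$. By symmetry, $\mathbb E\|v-v'\|^{-2}=\frac12\mathbb E(1-\langle v,v'\rangle^2)^{-1}$. This equals $\frac{k-2}{2(k-3)}\le1$, because $1-\langle v,v'\rangle^2$ has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law. So $\mathbb E\delta^2\le6\,\mathbb Eh^2$.
- If $\tau>k\kappa$, then $\alpha\le6\tau$. We have $|\delta|\le2$ always, and $|\delta|\le|h|$ when $\langle x,x'\rangle\le1/2$. So $\delta^2\le h^2+16\langle x,x'\rangle^2$. Also $\mathbb E\langle x,x'\rangle^2\le2\kappa/\alpha\le2/k$. So $\alpha^2\,\mathbb E\delta^2\le\alpha^2\,\mathbb Eh^2+O(\tau^2/k)$.

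In both cases $\Lambda_S^2=O(\phi_d)$.

To obtain a finite matrix, approximate the law of $v$ weakly by uniform distributions on finite lists, and symmetrize each list under signed permutations of the coordinates. This keeps the mean and covariance exact. Since $\delta^2$ is bounded and continuous, the Stress converges. As $\phi_d>0$, a fine enough list gives the same bound. Since $\alpha$ is rational, the mixture is realized by repeating rows. ∎

**Proof of Theorem 6.** For $a,b\le r$ put
$$\omega_{ab}=\sum_{j\ge\max(a,b)}\frac{\lambda_j-\lambda_{j+1}}j>0,\qquad\text{so that}\qquad\sum_{b\le r}\omega_{ab}=\lambda_a .$$
Take the cluster $\{e_a\}$ with weight $\lambda_a$ for each $a$. Take the cluster $\{(e_a\pm e_b)/\sqrt2\}$ with weight $\omega_{ab}$ for each ordered pair $a\ne b$. Repeat each to length $N$. The second moments are diagonal, and their weighted sum is at most $2\Sigma$. Let $A$ be the matrix given by Lemma 8. Let $f$ be linear, and put $\xi(x)=\|f(x)\|-1$.

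*Stress controls the norms.* Put $s(x,x')=\sqrt{(\|f(x)\|^2+\|f(x')\|^2)/2}$. By the parallelogram law, the planar vectors
$$\big(\|f(x-x')\|,\|f(x+x')\|\big)\quad\text{and}\quad\big(\|x-x'\|,\|x+x'\|\big)$$
have lengths $2s$ and $2$. So $\delta(x,x')^2+\delta(x,-x')^2\ge4(s-1)^2$. By the symmetry of $A$, this gives $\mathbb E(s-1)^2\le\Lambda_S^2$.

For three independent rows,
$$\|f(x)\|^2=s(x,x')^2+s(x,x'')^2-s(x',x'')^2 .$$
Let $\sigma$ be the largest of the three values of $|s-1|$. If $\sigma\le1$, then $|\xi(x)|\le\big|\|f(x)\|^2-1\big|\le9\sigma$. If $\sigma>1$, then $\|f(x)\|\le\sqrt2(1+\sigma)$, so $|\xi(x)|\le3\sigma$. Hence
$$\mathbb E\,\xi(x)^2\le81\,\mathbb E\sigma^2\le243\,\Lambda_S^2.\tag{9}$$

*The norms cannot all be preserved.* Choose unit vectors $v_a\in\mathbb R^d$ with $f(e_a)=\|f(e_a)\|v_a$. For $x=(e_a\pm e_b)/\sqrt2$,
$$|\langle v_a,v_b\rangle|\le2\,\big|\|v_a\pm v_b\|-\sqrt2\big|\le2\big(\sqrt2|\xi(x)|+|\xi(e_a)|+|\xi(e_b)|\big).$$
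So $\langle v_a,v_b\rangle^2\le16\big(\xi(x)^2+\xi(e_a)^2+\xi(e_b)^2\big)$. Average over the sign and sum with weights $\omega_{ab}$. Since each cluster $X$ forms at least a $w_X/14$ fraction of the rows,
$$\sum_{a\ne b}\omega_{ab}\langle v_a,v_b\rangle^2\le32\sum_Xw_X\,\mathbb E_{x\in X}\,\xi(x)^2\le448\,\mathbb E\,\xi(x)^2.\tag{10}$$

The Gram matrix of $v_1,\dots,v_j$ has trace $j$ and rank at most $d$. So its squared Frobenius norm is at least $j^2/d$, and the squares of its off-diagonal entries sum to at least $j(j-d)/d$. This is the Welch bound. Therefore
$$\sum_{a\ne b}\omega_{ab}\langle v_a,v_b\rangle^2\ge\sum_{j>d}(\lambda_j-\lambda_{j+1})\frac{j-d}d=\frac{\tau_d}d .$$
With (9) and (10), this gives $\tau_d/d\le448\cdot243\,\Lambda_S^2\le10^6\Lambda_S^2$. ∎
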